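# Hamiltonian Learning with an Uncalibrated Markovian Detector: Identification Criterion and Precision Limits

Claude

*Autonomous unpublished manuscript*

Unknown state preparation and measurement (SPAM) errors leave the couplings of a generic noisy quantum processor ambiguous, even with exact data. Positivity can remove this gauge freedom at special generators, but weak additional noise restores it. Here we determine which uncalibrated continuous detectors remove it at every generator. We assume Markovian dynamics, a memoryless detector, trusted single-qubit pulses, and bounded SPAM errors. The generator is then identified under every finite-rate noise background exactly when a graph of the signals that are not $O(t)$ at short times $t$ is connected. Diffusive readout of every qubit qualifies at any nonzero efficiency, whereas no detector with a finite click rate does. For a fixed register and a jump-free diffusive record, sampled at short intervals $\Delta$ in $N$ shots of bounded duration, we construct confidence intervals of expected length $O(N^{-1/2}+(\Delta/N)^{1/4})$. They are valid for all memoryless detectors under a common norm bound. This rate is optimal for generic couplings at interior, full-rank references, even with feedback. For two-local generators of bounded local strength and uniformly sensitive diffusive readout of the $n$ individual qubits, all two-body couplings are learned to accuracy $\eta$ from $\widetilde O(\eta^{-2}\log n)$ shots when $\Delta$ is of order $\eta^2$.

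## I. INTRODUCTION

A measured coupling is most useful when it can be attributed to the processor and not to the apparatus that probed it. Unknown SPAM errors obstruct this attribution. A similarity transformation of all operations can be absorbed into preparation and readout without changing any probability [1, 2]. With trusted single-qubit gates on $n$ qubits, $2^n-1$ such gauge parameters remain, and they make part of the gate noise unlearnable [3].

The consequences for continuous dynamics are now well understood. Flammia, Sinha, and Tong showed that multi-qubit Hamiltonian coefficients are generically gauge dependent, although positivity fixes them at certain boundary generators [4]. Xu, Liu, and Chen characterized the learnable combinations and noted that a positive definite Kossakowski matrix admits every small gauge transformation [5]. Pan *et al.* showed that a coupling identified by positivity may be learnable only at the rate $N^{-1/4}$ [6]. They also showed that an arbitrarily weak noise background destroys the identification in their example, and asked what minimal additional calibration or noise constraint would restore it.

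Existing remedies either add trust or only narrow the ambiguity. They use ideal entangling gates [7], additional energy levels [8, 9], symmetries of the gate noise [10], or assumptions about the preparation and measurement errors [11, 12]. An untrusted mid-circuit measurement with finitely many outcomes generally retains a gauge [13, 14]. Closest to our approach is the practice of fitting Gaussian mixtures to analog readout signals to separate out preparation errors [15], which presupposes a model of the detector. Identification from the complete quantum output of an open system is also known [16], but it requires access to every noise channel.

Here we answer the question of Ref. [6] for continuous memoryless detectors, and find that the detector needs no calibration. Complete positivity forces a detector signal to correlate equally with the past and the future of a qubit, up to the probability that the qubit flips in between. In a window of length $t$ this probability is $O(t)$. A gauge transformation rescales the two correlations in opposite directions, so any signal that is not $O(t)$ excludes it. We prove that no other mechanism survives every finite-rate background (Sec. III). A diffusive signal grows as $\sqrt t$, and diffusive readout of every qubit therefore identifies every generator, whatever its rank (Sec. IV).

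The same inequality determines the statistical cost (Sec. V). If continuity of the record is assumed, couplings are learned at the rate $N^{-1/2}$. If it must be certified from samples at spacing $\Delta$, the optimal rate is $N^{-1/2}+(\Delta/N)^{1/4}$. The exponent found at special boundary points in Ref. [6] thus governs generic full-rank generators, with a prefactor that faster sampling reduces. We also give an explicit calibration protocol whose shot count grows logarithmically with the register size.

## II. MONITORED DYNAMICS AND INFERENCE PROBLEM

This section adds an unknown detector to the experiment class of Ref. [6] and fixes the notion of precision.

### A. Dynamics, detector, and experimental resources

Let $d=2^n$, and let $P,Q,R$ denote Hermitian Pauli strings. We use the same letter for a map $X$ and its transfer matrix $X_{R,Q}=d^{-1}\operatorname{Tr}[R\,X(Q)]$. For $X=\sum_{a,b}\chi_{ab}P_a(\cdot)P_b$, let $\operatorname{Kos}X=(\chi_{ab})_{a,b\ne I}$. The depolarizer $\mathcal D(\rho)=\operatorname{Tr}(\rho)I/d$ has a positive definite Choi matrix, and $\operatorname{Kos}\mathcal D\succ0$.

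The processor evolves under a Lindblad generator $L$ with Kossakowski matrix $\operatorname{Kos}L\succeq0$ and canonical Hamiltonian $\frac12\sum_Ph_PP$. By Eq. (A5) of Ref. [6],

$$h_P=\frac2{d^2}\sum_{R,Q}(A_P)_{R,Q}L_{R,Q},\qquad A_P=-i[P/2,\cdot].\tag{1}$$

The nonzero entries of $A_P$ equal $\pm1$ and lie at the anticommuting pairs with $RQ\propto P$.

A *monitor* is a family of instruments $\mathcal I_t$, $t\ge0$, with outcomes in $\mathbb R^k$. Thus $\mathcal I_t(dy)$ is a measure with completely positive (CP) values and a trace-preserving total. The outcome $y$ is the detector signal accumulated over time $t$. We assume only that the detector has no memory:

$$\int e^{i\xi\cdot y}\,\mathcal I_t(dy)=e^{tK(\xi)},\qquad K\text{ continuous}.\tag{2}$$

These are the convolution semigroups of instruments [17]. They include diffusive detection, counting, and mixtures of the two. The Lindblad generator $K(0)$ acts while the monitor is on, and it need not be related to $L$.

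A shot prepares an ideal product state and applies an unknown channel $A$. It then runs idle periods and monitoring windows, with trusted instantaneous single-qubit unitaries at arbitrary times. It ends with an unknown channel $B$ and an ideal product measurement. Each window returns its accumulated signal. Every choice may depend on earlier shots and on completed windows of the current shot. As in Ref. [6],

$$\|A-\mathrm{id}\|_\diamond+\|B-\mathrm{id}\|_\diamond\le\varepsilon,\qquad0<\varepsilon<1.\tag{3}$$

A model is a tuple $M=(L,\mathcal I,A,B)$, all of whose entries are unknown. We call the SPAM channels *interior* if their Choi matrices are positive definite and Eq. (3) is strict.

### B. Observable responses and confidence intervals

Local Clifford twirling replaces $A,B$ by diagonal maps $\bar A,\bar B$. Their gains $a_Q,b_Q$ depend only on the support of $Q$. They satisfy $a_I=b_I=1$ and lie in $[l,1]$, where $l=1-\varepsilon$ [6, Appendix A]. The product $q_Q=a_Qb_Q$ is measured at zero time.

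The *exact data* are the outcome laws of all shots, with windows of every length. For real numbers $x_s$ indexed by supports, with $x_\varnothing=0$, let $S_x$ multiply each Pauli string of support $s$ by $e^{x_s}$. Two models have the same exact data if and only if, for some $S=S_x$,

$$(L',\mathcal I',A',B')=(SLS^{-1},\,S\mathcal IS^{-1},\,SA,\,BS^{-1}).\tag{4}$$

Sufficiency holds because $S$ commutes with the controls. For necessity, the data determine $\bar Be^{tL}\bar A$, $\bar B\mathcal I_t\bar A$, $\bar BA$, and $B\bar A$, so Eq. (4) holds with $S=\bar B'^{-1}\bar B$.

For finite data, every window has length $\Delta$ and every shot lasts at most a fixed time $t_{\max}\ge1$. We impose a common norm bound and use it as the unit of rate:

$$\|L^\dagger(Q)\|\le1,\qquad\|K(0)^\dagger(Q)\|\le1\qquad\text{for all }Q.\tag{5}$$

Let $\mathfrak M$ be the class of all models obeying Eqs. (2), (3), and (5). An interval $I_N$ computed from $N$ shots is *uniformly valid* over a class if it contains $h_P$ with probability at least $1-\alpha$ at every member. As in Ref. [6], the risk is its expected length at a specified reference.

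## III. A CRITERION FOR IDENTIFICATION

We first state the constraint that positivity places on a weak signal, and then determine which gauge directions it excludes.

### A. Reciprocity of weak signals

**Lemma 1** (Reciprocity). *Let $\Phi$ be CP and let $RQ\propto P$. Put $\sigma=1$ if $R$ and $Q$ commute and $\sigma=-1$ otherwise. Then*

$$|\Phi_{R,Q}-\sigma\Phi_{Q,R}|\le\Phi_{I,I}-\Phi_{P,P}.\tag{6}$$

Take $Q=I$ and $R=Z_j$, and let $\Phi$ describe a detector outcome. Then $\Phi_{I,Z_j}$ measures what the outcome reveals about the earlier value of $Z_j$, and $\Phi_{Z_j,I}$ measures what it predicts about the later value. The two differ by at most twice the probability of that outcome occurring together with a flip.

A related bound for anticommuting pairs of a generator appears in Appendix A 5 of Ref. [6]. The commuting case is what lets a readout signal reach the identity sector. Appendix A proves the lemma.

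### B. The signal graph

Write $\|\cdot\|_{\rm var}$ for the total variation norm of a signed measure. The *signal graph* $\Gamma$ has all subsets of the qubits as vertices, including $\varnothing$. Two distinct subsets are joined if they are the supports of Pauli strings $R,Q$ with

$$\limsup_{t\downarrow0}\ t^{-1}\|(\mathcal I_t)_{R,Q}\|_{\rm var}=\infty.\tag{7}$$

The vertices are those of the pattern transfer graphs of Refs. [3, 5], but here an edge records a growth rate. By Eq. (4), the exact data determine $\Gamma$. Let $X_\Gamma$ be the space of vectors $x$ that are constant on each component of $\Gamma$ and have $x_\varnothing=0$.

Two monitors *differ by a background* if $K'-K$ is the Fourier transform of a finite matrix-valued measure. This covers changes of the Hamiltonian and of the unmonitored noise. It also covers noise events of finite rate that disturb the qubits and displace the record simultaneously.

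**Theorem 1** (Residual gauge of a monitor). *Let $M$ be any model, with signal graph $\Gamma$.*

*(i) Every model with the same exact data is given by Eq. (4) with $x\in X_\Gamma$. If $\Gamma$ is connected, the exact data determine $L$, $\mathcal I$, $A$, and $B$.*

*(ii) Monitors that differ by a background have the same signal graph.*

*(iii) Suppose the SPAM channels are interior. There is a probability measure $\mu$ on $\mathbb R^k$ such that, for every $\beta>0$,*

$$L^\beta=L+\beta(\mathcal D-\mathrm{id}),\qquad K^\beta(\xi)=K(\xi)+\beta\,[\hat\mu(\xi)\mathcal D-\mathrm{id}]\tag{8}$$

*define a model whose transform by every sufficiently small $x\in X_\Gamma$ is again a model.*

Thus the directions outside $X_\Gamma$ are excluded however strong the background is. The directions inside it all reappear under an arbitrarily weak one.

We say that a monitor *robustly identifies* a quantity if the exact data determine it for every $L$, every admissible SPAM pair, and every background.

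**Corollary 1** (Which monitors suffice). *A monitor robustly identifies $L$ if and only if $\Gamma$ is connected. It robustly identifies the Hamiltonian of $L$ if and only if all nonempty supports lie in one component of $\Gamma$.*

Appendix B proves both statements. They are consistent with the known impossibility results, because finitely many operations with positive definite Choi matrices always tolerate a small gauge transformation. A monitor contains windows of every length, and its tolerance can vanish as $t\downarrow0$.

## IV. PHYSICAL DETECTORS

We now apply the criterion to the two standard kinds of detection. A *click detector* is a monitor for which $K$ is the Fourier transform of a finite measure. Photon counting at a bounded rate is an example, as is any instrument triggered at Poisson times.

A *diffusive readout* has one signal per qubit and

$$K(\xi)=K(0)+i\sum_{j=1}^n\xi_jM_j-\tfrac12\,\xi^{\mathsf T}\Sigma\xi\;\mathrm{id}+\int(e^{i\xi\cdot y}-1)\,\mathcal J(dy).\tag{9}$$

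Here $M_j(\rho)=V_j\rho+\rho V_j^\dagger$, and $\Sigma\succ0$ is the covariance of the detector noise. The operators $V_j$ may contain offsets, misalignment, and crosstalk. We require only that each signal respond to its own qubit:

$$v_j:=d^{-1}\operatorname{Tr}[Z_j(V_j+V_j^\dagger)]\ne0.$$

The finite CP-valued measure $\mathcal J$ describes *glitches*, which are jumps of the record. Their rate is $\|\mathcal J(\mathbb R^n)^\dagger(I)\|$. The readout is *jump-free* if $\mathcal J=0$. Equation (9) defines a monitor whenever the unmonitored noise is physical [18, 19]:

$$C_{\rm un}:=\operatorname{Kos}\Big[K(0)-\sum_{j,j'}(\Sigma^{-1})_{jj'}V_j(\cdot)V_{j'}^\dagger-\mathcal J(\mathbb R^n)\Big]\succeq0.\tag{10}$$

**Proposition 1** (Clicks and diffusion). *(i) The signal graph of a click detector has no edges.*

*(ii) Suppose that, for each $j$, the total variation distance between the record laws for the inputs $(I\pm Z_j)/d$ is not $O(t)$. Then $\Gamma$ is connected.*

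*(iii) Every diffusive readout satisfies the hypothesis of (ii). For $t\le1$,*

$$\int\sin(y_j/\sqrt t)\,(\mathcal I_t)_{I,Z_j}(dy)=e^{-\Sigma_{jj}/2}\,v_j\sqrt t+O(t).\tag{11}$$

*The implied constant depends only on bounds for $\|V_j\|$, $\|K(0)^\dagger(V_j+V_j^\dagger)\|$, and the rate of glitches with $y_j\neq0$.*

The proof is in Appendix B. The experimenter need not know that Eq. (9) holds, since the competing models in Theorem 1 have arbitrary monitors.

Identifying the gains also identifies any further noisy gate $\Phi$ from its twirled responses $b_Ra_Q\Phi_{R,Q}$. This includes the Pauli fidelities that are unlearnable in the setting of Ref. [3].

## V. PRECISION BOUNDS AND MEASUREMENT PROCEDURES

### A. Three precision laws

The precision depends on what is assumed about jumps of the record. Let $\mathfrak M_{\rm cont}\subset\mathfrak M$ consist of the models whose monitor has the form (9) with $\mathcal J=0$.

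A reference is *interior* if its SPAM channels are interior, Eq. (5) is strict, $\operatorname{Kos}L\succ0$, and $C_{\rm un}\succ0$. The target is *gauge sensitive* if $h_P(S_{\theta x}LS_{\theta x}^{-1})$ has nonzero derivative at $\theta=0$ for some $x$. For $P$ of weight at least two, this holds outside a proper linear subspace of generators [6, Proposition 2]. Without the monitor, such a target is not identified at an interior reference.

**Theorem 2** (Confidence-interval length). *Fix $n$, $\varepsilon$, $t_{\max}$, $0<\alpha<1/2$, $P\ne I$, and a reference $M_0\in\mathfrak M$ with a jump-free diffusive readout. There are $c,C,\Delta_0>0$ such that the following hold for all $\Delta\le\Delta_0$ and $N\ge1$.*

*(i) Some interval uniformly valid over $\mathfrak M_{\rm cont}$ has*

$$\mathbb E_0|I_N|\le CN^{-1/2}.\tag{12}$$

*(ii) Some interval uniformly valid over $\mathfrak M$ has*

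$$\mathbb E_0|I_N|\le C\big[N^{-1/2}+(\Delta/N)^{1/4}\big].\tag{13}$$

*(iii) Let $\mathfrak G\subset\mathfrak M$ consist of the models that differ from $M_0$ only by glitches of rate at most one. The interval in (ii) has*

$$\sup_{M\in\mathfrak G}\mathbb E_M|I_N|\le C\big[N^{-1/2}+\Delta^{1/2}\big].\tag{14}$$

*These procedures do not depend on $M_0$.*

*Suppose in addition that $M_0$ is interior and the target is gauge sensitive. Then, for every adaptive protocol and every interval uniformly valid over the respective class, Eqs. (12) and (13) hold in reverse with $c$ in place of $C$. The supremum in Eq. (14) is at least $c\,[N^{-1/2}+(\Delta/\log(eN))^{1/2}]$.*

The first two laws are sharp up to constants, and the third up to a factor $\sqrt{\log N}$. When $\Delta\lesssim1/N$, all three reduce to $N^{-1/2}$, so distrusting the detector costs only a constant factor.

The exponent $1/4$ comes from a second-order repair of positivity analogous to that of Ref. [6]. A gauge transformation of size $\theta$ violates reciprocity. The violation can be repaired by letting noise events that are already present displace the record by an amount of order $\theta$. These small jumps are hidden by the detector noise, and the relative entropy per shot is only $O(\theta^4/\Delta)$. Appendices D and E prove the upper and lower bounds.

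### B. Lock-in calibration of a large register

The upper bounds use a single measurement procedure. Let $\mathcal I$ be the instrument of one window, and write $\Phi^f=\int f\,d\mathcal I$ and $\Lambda_Q=\Phi^1_{Q,Q}$.

Prepare a uniformly random state from a product eigenbasis of $Q$, and measure $R$ at the end, with both SPAM twirls. Let $o=\pm1$ be the product of the two eigenvalues. In between, run $m$ windows, and apply an independent uniformly random Pauli $U_i$ before and after window $i$. Let $c_i=1$ if $U_i$ commutes with $RQ$, and $c_i=-1$ otherwise. This is character projection [5, 20], used here to demodulate the record. The statistic

$$Y^f_{R,Q}=o\sum_{i=1}^mc_if(y_i)$$

has mean

$$\mathbb EY^f_{R,Q}=b_Ra_Q\,\Phi^f_{R,Q}\,\Omega_{RQ},\qquad\Omega_{RQ}=\sum_{i=1}^m\Lambda_R^{m-i}\Lambda_Q^{i-1}.\tag{15}$$

Since $\Omega_{RQ}=\Omega_{QR}$, the decay cancels when input and output are exchanged:

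$$\frac{q_R}{q_Q}\,\frac{\mathbb EY^f_{R,Q}}{\mathbb EY^f_{Q,R}}=\Big(\frac{b_R}{b_Q}\Big)^2\,\frac{\Phi^f_{R,Q}}{\Phi^f_{Q,R}}.\tag{16}$$

Lemma 1 controls the last factor. If there were no flips, Eq. (16) would be an instance of the classical identification of a hidden bit from three independent observations [21].

**Theorem 3** (Calibration of a large register). *Fix $w\ge1$ and $l>0$. In place of Eq. (3), assume only that $a_Q,b_Q\ge l$ for all $Q$ of weight at most $w$. Let $\mathcal I$ be any instrument that can be repeated without memory. Suppose that a known $0<r\le1/2$, known real functions $f_j$ with $|f_j|\le1$, and some $u>0$ satisfy*

$$1-\Lambda_Q\le r\quad(\operatorname{wt}Q\le w),\qquad|\Phi^{f_j}_{I,Z_j}|\ge u\quad(1\le j\le n).$$

*Then, with probability at least $1-\alpha$, $N$ shots of $\lfloor1/(2r)\rfloor$ windows determine all gains of weight at most $w$ to within*

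$$C_{w,l}\left[\frac ru+\frac{\sqrt r}{u}\sqrt{\frac{\log(2n/\alpha)}N}\,\right].\tag{17}$$

This result does not use Eq. (2), so it also applies to a complete readout pulse treated as a black box. For diffusive readout, $r=\Delta$ and $u$ is of order $\sqrt\Delta$.

**Corollary 2** (All two-body couplings). *Let $L$ be a sum of one- and two-qubit Lindblad terms whose summed diamond norms on each qubit are bounded, and let the gains of weight at most two be at least $l$. Let the monitor be a diffusive readout in which $V_j$ acts on qubit $j$ and $\|K(0)^\dagger(Q)\|\le1$ for $\operatorname{wt}Q\le2$. Assume that $\|V_j\|$, $\Sigma_{jj}$, $1/|v_j|$, and the glitch rate of each signal are bounded. For sufficiently small $\eta$ and $\Delta$ of order $\eta^2$,*

$$O\big(\eta^{-2}\log^4(1/\eta)\log(2n/\alpha)\big)$$

*shots of bounded duration determine every two-body coupling to within $\eta$, with probability at least $1-\alpha$. The constants depend only on the stated bounds.*

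Each calibration shot uses $O(\eta^{-2})$ windows and pulse layers. Appendix C proves both results.

## VI. DISCUSSION

We have shown that the calibration floor of Hamiltonian learning can be removed by a detector that is itself uncalibrated. Among memoryless continuous detectors, the signal graph decides exactly when this is robust to background noise. Identification still rests on positivity, as in Refs. [4, 6]. However, it now comes from a comparison of short-time growth rates, which no finite-rate noise can alter, and it requires no zero of the Kossakowski matrix.

The results rely on idealizations. Single-qubit pulses are exact and instantaneous, and the detector carries no memory between windows or from the SPAM stages. A readout resonator violates Eq. (2) below its response time. In that case Theorem 3 still applies to well-separated readout pulses, with a residual error of order $r/u$.

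Three questions remain open. The first is the corresponding criterion for detectors with memory. The second is the logarithmic gap in Theorem 2(iii). The third is whether Eq. (13) holds for local generators with constants independent of $n$.

## Appendix A: Positivity inequalities

We prove Lemma 1 together with two companion inequalities, and then integrate them over the record.

### 1. Completely positive maps

Let $\omega\succeq0$ be the Choi matrix of $\Phi$, normalized so that $\Phi_{R,Q}=\langle R\otimes Q^{\mathsf T}\rangle$, where $\langle X\rangle=\operatorname{Tr}(\omega X)$. Commuting Hermitian involutions $X,X'$ satisfy $\pm(X-X')\preceq I-XX'$, as their joint eigenvalues show.

Take $X=R\otimes Q^{\mathsf T}$ and $X'=\sigma Q\otimes R^{\mathsf T}$. They commute, and $XX'=\sigma RQ\otimes(RQ)^{\mathsf T}$. This equals $P\otimes P^{\mathsf T}$, because the phase in $RQ\propto P$ squares to $\sigma$. Lemma 1 follows. □

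If $R=PQ$ with $P$ and $Q$ commuting, the choice $X=Q\otimes R^{\mathsf T}$, $X'=I\otimes P^{\mathsf T}$ gives

$$|\Phi_{Q,R}-\Phi_{I,P}|\le\Phi_{I,I}-\Phi_{Q,Q}.$$

Finally, let a Pauli string $O$ anticommute with $RQ$. For $R\ne Q$ it can be chosen of weight one. Then $R\otimes Q^{\mathsf T}$ and $O\otimes O^{\mathsf T}$ anticommute, so every real unit combination of them is an involution. This gives a duality relation of Englert's type [22]:

$$\Phi_{R,Q}^2\le\Phi_{I,I}^2-\Phi_{O,O}^2\le2\Phi_{I,I}(\Phi_{I,I}-\Phi_{O,O}).$$

### 2. Instruments

An instrument has a CP-valued density with respect to the probability measure $\mathcal I_{I,I}$. We integrate the three inequalities under their respective hypotheses, using Cauchy–Schwarz for the last:

$$\|\mathcal I_{R,Q}-\sigma\mathcal I_{Q,R}\|_{\rm var}\le1-\Lambda_P,\tag{A1}$$

$$\|\mathcal I_{Q,PQ}-\mathcal I_{I,P}\|_{\rm var}\le1-\Lambda_Q,\tag{A2}$$

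$$|\Phi^f_{R,Q}|^2\le2(1-\Lambda_O)\int|f|^2\,d\mathcal I_{I,I}.\tag{A3}$$

For a monitor, trace-norm contractivity of $e^{tK(0)}$ gives

$$0\le1-\Lambda_Q(t)\le t\,\|K(0)^\dagger(Q)\|.\tag{A4}$$

### 3. Generators

Assume Eq. (5), and put $K^\circ(\xi)=K(\xi)-K_{I,I}(\xi)\,\mathrm{id}$. The measure $(\mathcal I_t)_{I,I}-(\mathcal I_t)_{Q,Q}$ is positive and has mass at most $t$. Hence $|K^\circ_{Q,Q}(\xi)|\le1$.

For $R\ne Q$, apply Eq. (A3) to $f=e^{i\xi\cdot y}-1$, divide by $t^2$, and let $t\downarrow0$. This gives $|K_{R,Q}(\xi)-K_{R,Q}(0)|^2\le4|\operatorname{Re}K_{I,I}(\xi)|$. All entries therefore obey

$$|K^\circ_{R,Q}(\xi)|\le1+2\,|\operatorname{Re}K_{I,I}(\xi)|^{1/2}.\tag{A5}$$

Now let $R=Z_jQ$, with $Q$ acting trivially on qubit $j$, and put $F_j=K_{I,I}-K_{Z_j,Z_j}$. Integrate Eq. (6) against $|\sin(\xi\cdot y)|$. Cauchy–Schwarz, the bound $\sin^2\le2(1-\cos)$, and the same limit give

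$$|\operatorname{Im}K_{R,Q}(\xi)-\operatorname{Im}K_{Q,R}(\xi)|^2\le2\,[F_j(0)-\operatorname{Re}F_j(\xi)].\tag{A6}$$

## Appendix B: Proof of the identification criterion

### 1. Proof of Theorem 1

*Part (i).* Let two models be related by Eq. (4). Take a pair $R,Q$ satisfying Eq. (7), and put $z=x_{\operatorname{supp}R}-x_{\operatorname{supp}Q}$. Equations (A1) and (A4), applied to each model, show that both

$$(\mathcal I_t)_{R,Q}-\sigma(\mathcal I_t)_{Q,R}\qquad\text{and}\qquad e^z(\mathcal I_t)_{R,Q}-\sigma e^{-z}(\mathcal I_t)_{Q,R}$$

have total variation $O(t)$. Eliminating the second entry gives $|\sinh z|\,\|(\mathcal I_t)_{R,Q}\|_{\rm var}=O(t)$. Thus $z=0$ on every edge, and $x\in X_\Gamma$.

*Part (ii).* Let $K'-K$ be the Fourier transform of a finite measure $\mathcal N$. Duhamel's formula gives

$$\mathcal I'_t-\mathcal I_t=\int_0^t\mathcal I'_{t-t'}*\mathcal N*\mathcal I_{t'}\,dt'.$$

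The right side has total variation $O(t)$, so Eq. (7) is unaffected.

*Part (iii).* Call $(R,Q)$ *slow* if the two supports lie in different components. For a slow pair, the real measures $t^{-1}(\mathcal I_t)_{R,Q}$ are bounded in total variation as $t\downarrow0$. They therefore have a weak-$*$ limit point $\nu_{RQ}$, which is a finite real measure.

Their Fourier transforms converge boundedly to $K_{R,Q}(\xi)$. Testing against Schwartz functions shows that $\hat\nu_{RQ}=K_{R,Q}$ almost everywhere, and hence everywhere by continuity. Choose a probability measure $\mu$ such that $|\nu_{RQ}|\le C\mu$ for all slow pairs.

For $x\in X_\Gamma$, conjugation by $S_x$ changes only slow entries and fixes $\mathcal D$. Consequently

$$S_xK^\beta(\xi)S_x^{-1}=K(\xi)-\beta\,\mathrm{id}+\int e^{i\xi\cdot y}\,[\beta\mathcal D+J_x(y)]\,\mu(dy).\tag{B1}$$

Here $J_x(y)$ has the real entries $(e^{x_{\operatorname{supp}R}-x_{\operatorname{supp}Q}}-1)\,d\nu_{RQ}/d\mu$ at slow pairs and vanishes elsewhere. It preserves Hermiticity and is $O(|x|)$ uniformly in $y$. Since $\mathcal D$ has a positive definite Choi matrix, the bracket is CP for small $x$.

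The Dyson series of Eq. (B1) about $K-\beta\,\mathrm{id}$ is then a sum of convolutions of CP-valued measures, and it converges in total variation. Its total map $S_xe^{tK^\beta(0)}S_x^{-1}$ preserves the trace. Equation (B1) therefore defines a monitor, including at $x=0$.

Finally, $\operatorname{Kos}L^\beta\succ0$ and the SPAM channels are interior. These remain admissible for small $x$ by continuity. □

### 2. Proof of Corollary 1

Sufficiency for $L$ follows from Theorem 1(i) and (ii). If all nonempty supports lie in one component, the remaining transformations fix every entry with $R,Q\ne I$. By Eq. (1), they fix the Hamiltonian.

Conversely, suppose that $\Gamma$ is disconnected. Let $x$ be the indicator of a component not containing $\varnothing$. Choose $R$ with support in that component, and put $Q=I$. Let $L$ be $\mathcal D-\mathrm{id}$ plus one small nonzero entry at $(R,Q)$. This is a Lindblad generator, since $\operatorname{Kos}\mathcal D\succ0$. Take weakly depolarizing SPAM channels. Theorem 1(iii) then gives models with equal exact data and different values of that entry.

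If the nonempty supports meet two components, the same $x$ is nonconstant on them. Some nonempty $s$ then has $x_s\ne x_{\{1,\dots,n\}}$. Repeat the construction with $Q=\prod_{j\in s}Z_j$ and with $R$ equal to $X$ on one qubit of $s$ and to $Z$ on all other qubits. These strings anticommute, so Eq. (1) shows that a Hamiltonian coefficient changes. □

### 3. Proof of Proposition 1

A click detector differs from the trivial monitor $K=0$ by a background, which proves (i).

The distance in (ii) equals $\|(\mathcal I_t)_{I,Z_j}\|_{\rm var}$. By Eqs. (A2) and (A4), the pair $(Q,Z_jQ)$ then satisfies Eq. (7) for every $Q$ acting trivially on qubit $j$. Each support $s\not\ni j$ is thus joined to $s\cup\{j\}$, and $\Gamma$ is connected.

For (iii), evaluate Eq. (2) at $\xi=e_j/\sqrt t$. Extract the scalar $e^{-\Sigma_{jj}/2}$, and expand the rest about $e^{tK(0)}$ in the induced trace norm. The zeroth-order term is real. Terms containing a glitch insertion or at least two factors $M_j$ sum to $O(t)$. The remaining term has $(I,Z_j)$ entry

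$$\frac i{\sqrt t}\int_0^td^{-1}\operatorname{Tr}\big[(V_j+V_j^\dagger)\,e^{t'K(0)}(Z_j)\big]\,dt'=i\sqrt t\,[v_j+O(t)].$$

Taking imaginary parts proves Eq. (11). □

## Appendix C: Lock-in statistics and large registers

### 1. Mean and variance

Averaging over $U_i$ keeps only the diagonal transfer entries of window $i$. Averaging with the weight $c_i$ keeps only the entries $(R',Q')$ with $R'Q'\propto RQ$. The $i$th term of $Y^f_{R,Q}$ therefore propagates $Q$ diagonally, transfers it to $R$ in window $i$, and then propagates $R$ diagonally. This proves Eq. (15).

Let $f$ be real with $|f|\le1$, and let $m=\lfloor1/(2r)\rfloor$. Suppose that $1-\Lambda\le r$ for $R$, $Q$, and all single-qubit labels. Then $m/2\le\Omega_{RQ}\le m$.

For $RQ\propto P\ne I$ and $i<i'$, the same averaging gives

$$\mathbb E[c_if(y_i)\,c_{i'}f(y_{i'})]=\Phi^f_{I,P}\,\Lambda_P^{i'-i-1}\,\Phi^f_{P,I}.$$

By Eq. (A3), this has modulus at most $2r$. Hence

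$$\mathbb E(Y^f_{R,Q})^2\le m+2rm^2\le2m.\tag{C1}$$

For diagonal entries we center the statistic. After averaging over the pulses, the $y_i$ are independent with law $\mathcal I_{I,I}$. Take $y'_i$ from a second shot, and put $\widetilde Y^f_Q=o\sum_i[f(y_i)-f(y_i')]$. Then

$$\mathbb E\widetilde Y^f_Q=q_Q\Omega_{QQ}\,(\Phi^f_{Q,Q}-\Lambda_Q\Phi^f_{I,I}),\qquad\mathbb E(\widetilde Y^f_Q)^2\le2m.\tag{C2}$$

### 2. Proof of Theorem 3

Take $Q=\prod_{i\in s}Z_i$, $R=Z_jQ$, and $f=f_j$, where $j\notin s$ and $|s|<w$. The same computational-basis shots supply $Y^f_{R,Q}$ and $Y^f_{Q,R}$ for all these pairs. Use half of the shots for them, and half at zero time for the $q_Q$.

We clip the final estimates to $[0,1]$, so we may assume that the bracket in Eq. (17) is small. Equations (A1) and (A2) give

$$|\Phi^f_{Q,R}|\ge u-r,\qquad|\Phi^f_{R,Q}-\Phi^f_{Q,R}|\le r.$$

The last factor of Eq. (16) is therefore $1+O(r/u)$. Both means in that equation have modulus at least $l^2mu/4$.

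Put $\vartheta=\sqrt{\log(2n/\alpha)/N}$. Median-of-means estimation [23], Eq. (C1), and a union bound give simultaneous errors $O_w(\sqrt m\,\vartheta)$ for these means and $O_w(\vartheta)$ for the $q_Q$. We have $m\ge1/(4r)$, and Eq. (A3) gives $u\le\sqrt{2r}$. Every relative error is thus $O_{w,l}(\sqrt r\,\vartheta/u)$.

Equation (16) now determines $b_R/b_Q$ to the accuracy (17). Each $b_R$ is a product of at most $w$ such ratios, starting from $b_I=1$, and $a_R=q_R/b_R$. □

### 3. Proof of Corollary 2

Equations (A4) and (11) allow $r=\Delta$ and $u\ge c\sqrt\Delta$, with $f_j=\sin(y_j/\sqrt\Delta)$. Theorem 3 gives all gains of weight at most two to accuracy $O(\sqrt\Delta+\vartheta)$.

We use two facts about two-local generators from Appendix C of Ref. [6]. First, each two-body coupling is a signed average of eight entries $L_{R,Q}$ supported on its pair [Eqs. (C9) and (C25) there]. Second, if $\gamma$ bounds the local strength, $b_Ra_QL_{R,Q}$ has a single-shot estimator using times at most $1/\gamma$. For any integer $p\ge1$, it can be chosen with modulus $2\gamma p^2$ and bias at most $4p(p+2)\gamma/4^p$ [Eqs. (C18) and (C30) there]. The only property of the SPAM channels used in that bound is $|a_Qb_R|\le1$.

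Choose the preparation and measurement bases uniformly on every qubit. After rescaling by at most $3^4$, the same shots serve all pairs. Take $p=O(\log(1/\eta))$, apply Hoeffding's inequality with a union bound, and divide by the estimated gains. □

## Appendix D: Upper bounds on the interval length

We reduce the upper bounds of Theorem 2 to a deterministic modulus, following the compatible-set construction of Ref. [6]. Constants here and in Appendix E do not depend on $N$ or $\Delta$.

### 1. The interval

Put $m=\lfloor1/(2\Delta)\rfloor$ and $t_0=l/(4d^2)$. Let $f$ range over $1$, $\cos(y_j/\sqrt\Delta)$, and $\sin(y_j/\sqrt\Delta)$. Define the vector $g(M)$ to consist of

- $q_Q$, $q_Q\Lambda_Q^m$, and the entries of $\bar Be^{t_0L}\bar A$;
- the means of $m^{-1/2}Y^f_{R,Q}$ for $R\ne Q$, of $m^{-1/2}\widetilde Y^f_Q$, and of $m^{-1/2}\sum_if(y_i)$.

By Appendix C 1, each coordinate is the mean of a statistic with variance at most two, throughout $\mathfrak M$. Dividing the shots evenly gives an estimate $\hat g$ whose maximum error $e_N$ obeys $\mathbb Ee_N^2\le C_1/N$. If $N$ is too small for this division, we return $[-1,1]$, which contains $h_P$ by Eqs. (1) and (5).

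Put $\delta_N=\sqrt{C_1/(\alpha N)}$. Let $I_N$ be the closed hull of $h_P(M')$ over class members with $\|g(M')-\hat g\|_\infty<\delta_N$, or $\{0\}$ if there are none. Markov's inequality gives uniform validity.

Let $\omega(\delta)$ be the supremum of $|h_P(M')-h_P(M)|$ over class members with $\|g(M')-g(M)\|_\infty\le\delta$. At the true model $M$, we have $|I_N|\le2\omega(\delta_N+e_N)$. By Jensen's inequality, it suffices to prove

$$\omega(\delta)\le C\delta,\qquad\omega(\delta)\le C(\delta+\delta^{1/2}\Delta^{1/4}),\qquad\omega(\delta)\le C(\delta+\Delta^{1/2})\tag{D1}$$

in cases (i), (ii), and (iii), respectively. Since $|h_P|\le1$, we may assume $\delta\le1$.

### 2. Reduction to gain ratios

Let $M'$ be a candidate at distance at most $\delta$. The first group of coordinates determines $\exp(t_0\bar BL\bar B^{-1})$ to $O(\delta)$. The exponent has norm at most $1/4$, so taking logarithms determines $\bar BL\bar B^{-1}$ to $O(\delta)$.

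For $Q=\prod_{i\in s}Z_i$ and $R=Z_jQ$ with $j\notin s$, define

$$e^z=\frac{b_R\,b'_Q}{b_Q\,b'_R}.$$

Multiplying these ratios along chains of supports from $\varnothing$ shows that $\|L'-L\|\le C(\delta+\max|z|)$. It remains to bound $z$.

The same coordinates determine $\Lambda_Q^m\in[1/2,1]$ to $O(\delta)$. They therefore determine $\Lambda_Q$ to $O(\delta/m)$ and $\Omega_{RQ}/m$ to $O(\delta)$. The means of $m^{-1/2}Y$ and $m^{-1/2}\widetilde Y$ have modulus at most $\sqrt2$. Solving Eqs. (15) and (C2) for the entries of $\Phi^f$ gives

$$\|\bar B'\Phi'^f\bar B'^{-1}-\bar B\Phi^f\bar B^{-1}\|\le C\delta\sqrt\Delta.\tag{D2}$$

### 3. References with glitches

Let $M\in\mathfrak G$ and $f=\sin(y_j/\sqrt\Delta)$. Equations (11) and (A2) give $|\Phi^f_{Q,R}|\ge c\sqrt\Delta$, uniformly over $\mathfrak G$. By Eq. (D2),

$$\Phi'^f_{R,Q}=e^z\Phi^f_{R,Q}+O(\delta\sqrt\Delta),\qquad\Phi'^f_{Q,R}=e^{-z}\Phi^f_{Q,R}+O(\delta\sqrt\Delta).$$

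In each model, these two entries differ by at most $\Delta$, by Eq. (A1). Since $e^{|z|}\le l^{-2}$, we obtain $|\sinh z|\sqrt\Delta\le C(\Delta+\delta\sqrt\Delta)$. This is the third bound in Eq. (D1).

### 4. Jump-free references

Let $M=M_0$, and let $\xi$ be $0$ or $e_j/\sqrt\Delta$. Equation (D2) compares $\Psi=\bar Be^{\Delta K(\xi)}\bar B^{-1}$ with its counterpart $\Psi'$. We must first check that taking logarithms recovers the candidate's generator.

At the reference, $|\det\Psi|\ge c$ and $\|\Psi\|\le C$. For small $\Delta_0$, it follows that $|\det\Psi'|\ge c/2$. Now $|\det\Psi'|=e^{\Delta\operatorname{Re}\operatorname{Tr}K'}$, and the diagonal entries of $K'^\circ$ are bounded by one. Hence $\Delta|\operatorname{Re}K'_{I,I}|\le C$, and Eq. (A5) gives $\|\Delta K'^\circ\|\le C\sqrt\Delta$. The reference obeys the same bound.

For small $\Delta_0$, both $\Psi_{I,I}$ and $\Psi'_{I,I}$ are therefore bounded away from zero, and both normalized matrices lie within $1/2$ of the identity. The principal logarithm of $\Psi/\Psi_{I,I}$ equals $\Delta\bar BK^\circ\bar B^{-1}$ plus a scalar, which is removed by subtracting the $(I,I)$ entry. The same holds for $\Psi'$. These operations are Lipschitz, so

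$$\|\bar B'K'^\circ(\xi)\bar B'^{-1}-\bar BK^\circ(\xi)\bar B^{-1}\|\le C\delta_1,\qquad\delta_1=\delta/\sqrt\Delta.\tag{D3}$$

All diagonal entries of $M_j$ are equal, and $(M_j)_{R,Q}=(M_j)_{Q,R}=v_j$. At the reference, $F_j$ is thus constant and, for $\xi=e_j/\sqrt\Delta$,

$$\operatorname{Im}K_{R,Q}(\xi)=\operatorname{Im}K_{Q,R}(\xi)=v_j/\sqrt\Delta.$$

Apply Eq. (A6) to the candidate and insert Eq. (D3):

$$2|\sinh z|\,|v_j|/\sqrt\Delta\le C(\delta_1+\sqrt{\delta_1}).$$

This is the second bound in Eq. (D1). If the candidate belongs to $\mathfrak M_{\rm cont}$, the right side of Eq. (A6) vanishes. The square root is then absent, which gives the first bound. □

## Appendix E: Lower bounds for adaptive experiments

We use the two-point argument of Lemma 1 in Ref. [6]. If the $N$-shot laws of two class members $M,M'$ have total variation distance at most $(1-2\alpha)/2$, every uniformly valid interval obeys

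$$\mathbb E_M|I_N|\ge\tfrac12(1-2\alpha)\,|h_P(M')-h_P(M)|.\tag{E1}$$

### 1. The parametric term

Let $\mathcal U_\pm$ be conjugation by $e^{\mp i\pi P/4}$. Since $\operatorname{Kos}L\succ0$, for small $\beta>0$ we can write

$$L=L_1+\beta(\mathcal U_+-\mathrm{id})+\beta(\mathcal U_--\mathrm{id}),$$

with $L_1$ a Lindblad generator. Changing the two rates to $\beta\pm\delta/2$ adds $\delta A_P$ to $L$, and so shifts $h_P$ by $\delta$.

The data depend on $\delta$ only through two Poisson processes run for total time at most $Nt_{\max}$. Their relative entropy is $O(N\delta^2)$. Pinsker's inequality and Eq. (E1), with $\delta=cN^{-1/2}$, give the lower bound $cN^{-1/2}$ in all three cases.

### 2. A physical alternative with small jumps

Change the record coordinates linearly so that $\Sigma=I$. Let $x$ witness gauge sensitivity, and put

$$S=S_{\theta x},\qquad\widetilde K=SKS^{-1},\qquad D_j=SM_jS^{-1}-M_j=O(\theta).$$

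For small $\theta>0$, the triple $(SLS^{-1},SA,BS^{-1})$ is admissible, and its target differs from that of $M_0$ by at least $c\theta$. Together with $\widetilde K$ it reproduces the reference data, although $\widetilde K$ need not define a monitor.

Since $C_{\rm un}\succ0$, we can fix $0<\tau<1$ and $0<\beta\le1/n$ such that, for all small $\theta\ge0$,

$$\operatorname{Kos}\Big[\widetilde K(0)-\frac1{1-\tau}\sum_jV_j(\cdot)V_j^\dagger-2n\beta\mathcal D\Big]\succeq0.\tag{E2}$$

By Eq. (10), a fraction $\tau$ of the detector noise can then be treated as independent noise added afterwards.

Let $\kappa=C_2\theta$. For each of the $2n$ indices $e=(j,\pm)$, put

$$J_e=\beta\mathcal D\pm\frac{D_j}{2\kappa}.$$

For large fixed $C_2$, each $J_e-\beta\mathcal D/2$ is CP. Define

$$K_\theta(\xi)=\widetilde K(0)+i\sum_j\xi_jM_j-\tfrac12|\xi|^2\,\mathrm{id}+\sum_e(e^{\pm i\kappa\xi_j}-1)J_e.$$

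By Eq. (E2), this is a monitor. With the triple above it forms a model $M_\theta\in\mathfrak M$. The jumps reproduce the gauge transformation to first order in $\xi$:

$$K_\theta(\xi)-\widetilde K(\xi)=\sum_e(e^{\pm i\kappa\xi_j}-1\mp i\kappa\xi_j)\,J_e.\tag{E3}$$

### 3. Information in one shot

**Lemma 2** (Hidden jumps). *For sufficiently small $\theta$ with $\kappa\le\sqrt{\tau\Delta}$, the outcome laws $p_0,p_\theta$ of any one shot, including feedback, satisfy*

$$\chi^2(p_0\|p_\theta)\le C\theta^4/\Delta.$$

*Proof.* We represent $p_\theta$ and $p_\theta-p_0$ on one auxiliary probability space.

*Auxiliary variables.* For each window, independently draw a standard Brownian motion $W$ in $\mathbb R^n$, unit-rate Poisson processes $\Pi_e$, and a centered Gaussian vector $\zeta$ with covariance $\tau\Delta I$. Define the outcome by

$$y_j=\sqrt{1-\tau}\,W_j(\Delta)+\kappa\,[\Pi_{j,+}(\Delta)-\Pi_{j,-}(\Delta)]+\zeta_j.$$

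Put $\varrho=\kappa/\sqrt{\tau\Delta}\le1$ and $\zeta'_j=\zeta_j/\sqrt{\tau\Delta}$, and let

$$\psi_e=e^{\pm\varrho\zeta'_j-\varrho^2/2}-1\mp\varrho\zeta_j'.$$

Gaussian integration gives

$$\mathbb E\psi_e=0,\qquad\mathbb E\psi_e^2=e^{\varrho^2}-1-\varrho^2\le\varrho^4,\tag{E4}$$

$$\mathbb E[e^{i\xi\cdot\zeta}\psi_e]=(e^{\pm i\kappa\xi_j}-1\mp i\kappa\xi_j)\,e^{-\tau\Delta|\xi|^2/2}.\tag{E5}$$

*Representation.* Start $\rho$ at the state prepared in $M_\theta$, and start a Hermitian matrix $X$ at zero. Pulses and idle evolution under $SLS^{-1}$ act on both. Within a window, let

$$d\rho=\Big[\widetilde K(0)-\sum_eJ_e+2n\Big]\rho\,dt+\sum_j\frac{M_j\rho}{\sqrt{1-\tau}}\,dW_j+\sum_e(J_e\rho-\rho)\,d\Pi_e,$$

$$dX=\Big[(\widetilde K(0)+2n)X+\sum_e\psi_eJ_e\rho\Big]dt+\sum_j\frac{(M_j+D_j)X}{\sqrt{1-\tau}}\,dW_j-\sum_eX\,d\Pi_e.$$

The first is a linear stochastic master equation, and it preserves positivity by Eq. (E2) [18, 19]. Its trace is a martingale of mean one. The trace stays strictly positive, because it is a stochastic exponential between jumps and $\operatorname{Tr}J_e\rho\ge\beta\operatorname{Tr}\rho/2$.

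Condition on the past of a window, and denote the values at its start by $\rho_0,X_0$. Itô's formula and Eqs. (E3) and (E5) give

$$\mathbb E[e^{i\xi\cdot y}\rho_\Delta]=e^{\Delta K_\theta}\rho_0,$$

$$\mathbb E[e^{i\xi\cdot y}X_\Delta]=e^{\Delta\widetilde K}X_0+\int_0^\Delta e^{(\Delta-t)\widetilde K}(K_\theta-\widetilde K)\,e^{tK_\theta}\rho_0\,dt.$$

By Duhamel's formula, $\mathbb E[e^{i\xi\cdot y}(\rho_\Delta-X_\Delta)]=e^{\Delta\widetilde K}(\rho_0-X_0)$. Pulses within the window only replace the exponentials by ordered products.

Induction over windows shows that $\rho$ generates $p_\theta$ and $\rho-X$ generates $p_0$, also under feedback. Let $\Theta_a$ be the final effects, including the readout channel. They obey $\Theta_a\succeq cI$ because the SPAM channels are interior. Cauchy–Schwarz, conditional on the observed record, yields

$$\chi^2(p_0\|p_\theta)\le\sum_a\mathbb E\frac{(\operatorname{Tr}\Theta_aX)^2}{\operatorname{Tr}\Theta_a\rho}\le C\,\mathbb E\varphi(X),\qquad\varphi(X)=\frac{\|X\|_2^2}{\operatorname{Tr}\rho},\tag{E6}$$

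evaluated at the end of the shot.

*Growth in one window.* Decompose $X=X^{\rm h}+\sum_e\psi_eX^e$. Here $X^{\rm h}$ solves the homogeneous equation from $X_0$, and $X^e$ starts at zero with source $J_e\rho$. Given the past, $\zeta$ is independent of $\rho$, $X^{\rm h}$, and all $X^e$. By Eq. (E4), the cross terms with $X^{\rm h}$ vanish, and

$$\mathbb E\varphi(X_\Delta)\le\mathbb E\varphi(X^{\rm h}_\Delta)+2n\varrho^4\sum_e\mathbb E\varphi(X^e_\Delta).$$

Since $\rho\succeq0$, the drift and diffusion coefficients of $\operatorname{Tr}\rho$ are $O(\operatorname{Tr}\rho)$, and so is $\|J_e\rho\|_2$. A Poisson jump sends $\varphi$ to zero. Itô's formula therefore bounds the drift of $\varphi(X^{\rm h})$ by $C\varphi(X^{\rm h})$. It bounds the drift of $\varphi(X^e)$ by

$$C\varphi(X^e)+C\|X^e\|_2\le C(1+\Delta^{-1})\,\varphi(X^e)+C\Delta\operatorname{Tr}\rho.$$

Localization, Grönwall's inequality, and Fatou's lemma give

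$$\mathbb E\varphi(X_\Delta)\le e^{C\Delta}\varphi(X_0)+C\varrho^4\Delta^2\operatorname{Tr}\rho_0.$$

*Summation.* Pulses preserve $\varphi$, and an idle period of length $t$ multiplies it by at most $e^{Ct}$. With $t$ now the elapsed time, $\mathbb E[e^{-Ct}\varphi]$ thus increases by at most $C\varrho^4\Delta^2$ per window. There are at most $t_{\max}/\Delta$ windows. At the end of the shot, $\mathbb E\varphi\le C\varrho^4\Delta\le C'\theta^4/\Delta$, and Eq. (E6) proves the lemma. □

Relative entropy is at most $\chi^2$, so the chain rule bounds the $N$-shot relative entropy by $CN\theta^4/\Delta$.

If $N\Delta\ge1$, choose $\theta=c(\Delta/N)^{1/4}\le c\sqrt\Delta$ with $c$ small. Lemma 2 applies, and Pinsker's inequality with Eq. (E1) gives $\mathbb E_0|I_N|\ge c'(\Delta/N)^{1/4}$. If $N\Delta<1$, this term is smaller than $N^{-1/2}$. Together with Appendix E 1, this proves the reverse of Eq. (13).

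### 4. The least favorable glitches

We match two characteristic exponents on a large frequency interval, as in the volatility lower bound of Jacod and Reiß [24].

Let $\phi$ be real, even, smooth, compactly supported, and equal to one on $[-1,1]$. Define a real signed measure by $\hat\nu_U(\xi)=i\xi\,\phi(\xi/U)$. It has total mass zero and total variation $C_3U$. Put $\mu_U=|\nu_U|/(C_3U)$.

Let $M^U\in\mathfrak G$ have glitches $\beta\mu_U(dy_j)\mathcal D$ along each coordinate axis, and call its exponent $K^U$. The alternative has the transformed triple of Appendix E 2, the generator $\widetilde K(0)$, the original $V_j$, and glitches

$$\beta\mu_U(dy_j)\,\mathcal D+\nu_U(dy_j)\,D_j$$

along axis $j$. These are CP when $\theta=c/U$ with $c$ small. The exponent of the alternative differs from $SK^US^{-1}$ by

$$\sum_j[\hat\nu_U(\xi_j)-i\xi_j]\,D_j.$$

By Eq. (E2), both models remain monitors when their noise covariance is reduced to $(1-\tau)I$. Apply Duhamel's formula to these reduced monitors, and then restore the independent Gaussian noise. The difference of the two window instruments becomes a time integral of terms with one insertion $D_j$. In coordinate $j$, each term is convolved with the function $k_U$ given by

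$$\hat k_U(\xi)=i\xi\,[\phi(\xi/U)-1]\,e^{-\tau\Delta\xi^2/2}.$$

Now telescope over the windows of a shot. The operations before an insertion are physical, and those after it are physical up to one conjugation by $S$. The total variation distance per shot is therefore at most $Ct_{\max}\theta\|k_U\|_1$, for any feedback.

Put $T=U\sqrt{\tau\Delta}\ge1$ and rescale the frequency by $\sqrt{\tau\Delta}$. The rescaled transform vanishes on $[-T,T]$. The inequality $\|k\|_1\le C(\|\hat k\|_2+\|\hat k'\|_2)$ then gives

$$\|k_U\|_1\le C(\tau\Delta)^{-1/2}e^{-T^2/4}.$$

Choose $T^2=4\log(eN)$. Total variation is subadditive over adaptive shots, so the $N$-shot distance is at most $Cc$. For small $c$, Eq. (E1) gives

$$\mathbb E_{M^U}|I_N|\ge c'\sqrt{\Delta/\log(eN)}.$$

Since $M_0\in\mathfrak G$, combining this with Appendix E 1 completes the proof of Theorem 2. □
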